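\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,xspace}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\eqdef}{\coloneqq}
\newcommand{\sq}[1]{\|#1\|^2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\algn}[1]{\textsf{#1}}
\newcommand{\algno}{\textsf{CompressedScaffnew}\xspace}

\title{CompressedScaffnew Without Variance Computations:\\
A Short Proof of Double Acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local training and compression both lower the cost of communication in distributed optimization. Condat, Agarsk\'y and Richt\'arik showed that their algorithm CompressedScaffnew obtains the two gains at once. Their proof of linear convergence goes through an auxiliary primal--dual algorithm and requires two variances: that of the aggregated model and that of the control variate update. We show that neither is needed. For every outcome of the compression mask, the two quadratic terms concerned can be merged by the Pythagorean identity, and what remains to be averaged is elementary. The resulting proof takes about a page and gives the whole theorem, with the same Lyapunov function, stepsizes and rate, and with almost sure convergence. We also give short derivations of the doubly accelerated complexity and of the sublinear rate in the convex case, where the largest dual stepsize is now allowed.
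\end{abstract}

\section{Introduction}

When many machines train a model together, as in federated learning \cite{mcm17}, exchanging vectors often takes longer than computing them. Local training (LT) makes the exchanges rarer, and communication compression (CC) makes them smaller. The algorithm \algno of Condat, Agarsk\'y and Richt\'arik \cite{con26} was the first in which both mechanisms were proved to accelerate linear convergence. This paper gives a simpler proof of their main theorem. We begin with the setting, the cost model and the existing analyses.

\subsection{Formalism}

A server is connected to $n\geq 2$ clients, indexed by $i\in[n]\eqdef\{1,\ldots,n\}$. Client $i$ holds a function $f_i:\R^d\to\R$, and the common task is to
\begin{equation}
\operatorname*{minimize}_{x\in\R^d}\ f(x)\eqdef\frac1n\sum_{i=1}^n f_i(x).\label{eqpro}
\end{equation}
Each $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. Except in Section~\ref{secconv} and Appendix~\ref{appconv}, we take $0<\mu\leq L$ and write $\kappa\eqdef L/\mu$. Let $x^\star$ be the minimizer of $f$ and $h_i^\star\eqdef\nabla f_i(x^\star)$, so that $\sum_i h_i^\star=0$. Norms are Euclidean. A bold letter denotes a $d\times n$ matrix with one column per client, such as $\bx=(x_i)_{i=1}^n$ or $\bx^\star=(x^\star)_{i=1}^n$, and $\sq{\bx}=\sum_i\sq{x_i}$.

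The only outside result used for the main theorem is the following textbook inequality, valid for $0\leq\mu\leq L$ \cite[Theorems 2.1.5 and 2.1.12]{nes04}: if $a=x-x'$ and $b=\nabla f_i(x)-\nabla f_i(x')$ for some $x,x'\in\R^d$, then
\begin{equation}
\sq{b}+\mu L\sq{a}\leq(L+\mu)\langle a,b\rangle.\label{eqcoco}
\end{equation}

\subsection{Asymmetric Communication Model}

We count communication as in \cite{con26}. The clients upload in parallel at a cost of $1$ per real number, and the server broadcasts at a cost of $c\in[0,1]$ per real number. A round in which the longest upload has $k$ reals and a vector of $\R^d$ is broadcast therefore costs $k+cd$. The \emph{TotalCom} complexity is this cost times the expected number of rounds needed to reach accuracy $\epsilon$.

\subsection{Analyses of LT and CC: State of the Art}\label{secsota}

\subsubsection{Local Training}

Mishchenko et al.\ \cite{mis22} proved that \algn{Scaffnew}, which communicates only when a coin flip says so, needs $\cO(\sqrt\kappa\log\epsilon^{-1})$ rounds. Their proof has two steps. Firm nonexpansiveness of a proximity operator controls the communication step, and the gradient step is a contraction. Our proof keeps this outline, and without compression it is essentially their argument. \algn{RandProx} \cite{con23rp} places \algn{Scaffnew} in a family of randomized primal--dual methods, in which the primal correction is a fixed linear function of the dual increment.

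\subsubsection{Local Training with Compression}

In \algno, a client that has not uploaded a coordinate still overwrites that coordinate of its model, but leaves its control variate unchanged there. The two updates are thus randomized differently, and the proof in \cite{con26} studies them separately. The variance of the aggregated model is taken from a result on sampling without replacement \cite[Proposition 1]{con22mu}. The variance of the control variate update comes from a long expansion, which involves the probability that three given clients are selected together. The two are then combined in a convergence theorem for an auxiliary algorithm, by way of a virtual dual iterate.

Later work has widened the scope. \algn{TAMUNA} \cite{con23ta} attains the same rate under partial participation, and is analyzed through an auxiliary single-loop algorithm. \algn{LoCoDL} \cite{con25} and \algn{BiCoLoR} \cite{con26bi} accept general unbiased compressors, described by their variances. These two methods have additional variables, and their theorems do not cover \algno. We know of no earlier simplification of the proof in \cite{con26}.

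\subsubsection{Random Projections}

Averaging over a random set of nodes is an orthogonal projection, and the second moment of a random projection equals its mean. This is a standard tool for randomized gossip \cite{boy06,loi19} and for sketch-and-project methods \cite{gow15}. We borrow this viewpoint.

\section{Goals, Challenges, Contributions}

Our goal is to prove Theorem~1 of \cite{con26} with as little machinery as possible and with no loss in the statement. The algorithm, the Lyapunov function, and Theorems~\ref{theo1} and~\ref{theo3} below are due to the authors of that paper.

The obstacle is that the model update is not an orthogonal projection. Consider one coordinate, and let $y_i$ be the error of client $i$ in it. The server forms the mean $m$ of the $y_i$ over a random set $\Omega$ of $s$ clients, and then \emph{all} $n$ clients adopt it. This can increase the error. Inside $\Omega$, however, the mean and the deviations from it are orthogonal:
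\begin{equation}
s\,m^2+\sum_{i\in\Omega}(y_i-m)^2=\sum_{i\in\Omega}y_i^2.\label{eqpyth}
\end{equation}
The new squared model error is $n/s$ times the first term. The control variate update brings the second term into the Lyapunov function, and the stepsize condition of \cite{con26} says precisely that its coefficient is at most $n/s$. So we add the two terms \emph{before} taking any expectation. Their sum is at most $\frac ns\sum_{i\in\Omega}y_i^2$, which has mean $\sum_{i=1}^n y_i^2$. Table~\ref{tab1} lists what this removes from the proof, along with two smaller simplifications.

\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs of Theorem~\ref{theo1}.\label{tab1}}
\medskip\small
\begin{tabular}{lll}
\toprule
Ingredient & In \cite{con26} & Here\\
\midrule
Auxiliary algorithm, virtual dual iterate & separate theorem & not needed\\
Variance of the aggregated model & cited from \cite{con22mu} & not needed\\
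Variance of the control variate update & expansion over triples & not needed\\
Contraction of the gradient step & cited from \cite{con23rp} & derived from \eqref{eqcoco}\\
Almost sure convergence & supermartingale theorem & geometric series\\
\bottomrule
\end{tabular}
\end{table}

\section{The Algorithm \algno and Its Convergence}

The method of \cite{con26} is recalled in Algorithm~\ref{alg1}, where $\odot$ is the entrywise product. Its masks are built from a fixed binary $d\times n$ template, with exactly $s$ ones in each row and at most $\lceil sd/n\rceil$ ones in each column. At each communication round, the columns of the template are permuted uniformly at random. All coin flips and permutations are independent.

\begin{algorithm}[ht]
\caption{\algno \cite{con26}}\label{alg1}
\begin{algorithmic}[1]
\STATE \textbf{input:} $\gamma>0$, $\eta>0$, $p\in(0,1]$, $s\in\{2,\ldots,n\}$; vectors $x_i^0,h_i^0\in\R^d$ with $\sum_i h_i^0=0$
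\FOR{$t=0,1,\ldots$}
\STATE $\hat x_i^t\eqdef x_i^t-\gamma\nabla f_i(x_i^t)+\gamma h_i^t$ for all $i\in[n]$
\STATE draw $\theta^t\in\{0,1\}$, equal to $1$ with probability $p$
\IF{$\theta^t=1$}
\STATE draw a mask $(q_i^t)_{i=1}^n$; client $i$ uploads $q_i^t\odot\hat x_i^t$
\STATE the server broadcasts $\bar x^t\eqdef\frac1s\sum_j q_j^t\odot\hat x_j^t$
\STATE $x_i^{t+1}\eqdef\bar x^t$ and $h_i^{t+1}\eqdef h_i^t+\frac{p\eta}{\gamma}\,q_i^t\odot(\bar x^t-\hat x_i^t)$ for all $i\in[n]$
\ELSE
\STATE $x_i^{t+1}\eqdef\hat x_i^t$ and $h_i^{t+1}\eqdef h_i^t$ for all $i\in[n]$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

We use the three constants
\[
\alpha\eqdef\frac{s-1}{n-1},\qquad
\bar\eta\eqdef\frac{n\alpha}{s}=\frac{1-1/s}{1-1/n}\in\left(\frac12,1\right],\qquad
\delta\eqdef p^2\eta\alpha.
\]
The support $\Omega\subset[n]$ of any given row of a mask is a uniformly distributed subset of size $s$. Hence, for all $i\neq j$,
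\begin{equation}
|\Omega|=s,\qquad\mathrm{Prob}(i\in\Omega)=\frac sn,\qquad\mathrm{Prob}(i,j\in\Omega)=\frac{s\alpha}{n}.\label{eqmask}
\end{equation}
Here is the main theorem. Its proof is in Appendix~\ref{appmain}.

\begin{theorem}[{\cite[Theorem 1]{con26}}]\label{theo1}
Run \algno with
\begin{equation}
0<\gamma<\frac2L\quad\text{and}\quad0<\eta\leq\bar\eta=\frac{n(s-1)}{s(n-1)},\label{eqstep}
\end{equation}
and let
\begin{align}
\Psi^t&\eqdef\frac1\gamma\sum_{i=1}^n\sq{x_i^t-x^\star}+\frac{\gamma}{p^2\eta}\frac{n-1}{s-1}\sum_{i=1}^n\sq{h_i^t-h_i^\star},\label{eqlya}\\
\rho&\eqdef\max\left((1-\gamma\mu)^2,\ (\gamma L-1)^2,\ 1-p^2\eta\frac{s-1}{n-1}\right).\notag
\end{align}
Then $\rho<1$ and
\[
\E[\Psi^t]\leq\rho^t\,\Psi^0\quad\text{for all }t\geq0.
\]
Moreover, with probability one, $x_i^t\to x^\star$, $\hat x_i^t\to x^\star$ and $h_i^t\to h_i^\star$ for all $i\in[n]$.
\end{theorem}

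\begin{remark}
The law of a mask enters the proof only through \eqref{eqmask}. The permutation may therefore be drawn uniformly from any $2$-transitive group. For prime $n$, the maps $i\mapsto ki+l$ modulo $n$ with $k\not\equiv0$ will do, so that the clients need to share only two random integers per round.
\end{remark}

\subsection{Iteration Complexity}

In the complexity bounds, $\gamma L\in(0,2)$ and $\eta$ are regarded as constants. Both $1-(1-\gamma\mu)^2$ and $1-(\gamma L-1)^2$ are at least $\gamma\mu(2-\gamma L)$, and $\alpha\geq s/(2n)$. By Theorem~\ref{theo1}, we thus have $\E[\Psi^t]\leq\epsilon\Psi^0$ after
\begin{equation}
\cO\left(\left(\kappa+\frac{n}{sp^2}\right)\log\epsilon^{-1}\right)\label{eqit}
\end{equation}
iterations.

\subsection{Convergence in the Convex Case}\label{secconv}

For $\mu=0$, it is shown in \cite[Theorem 2]{con26} that the expected squared gradient norm at the averaged iterates is $\cO(1/T)$, provided that $\eta<\bar\eta$. The following version bounds the objective gap as well. It also includes $\eta=\bar\eta$, the value recommended in \cite{con26} for strongly convex problems.

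\begin{theorem}\label{theo2}
Let the $f_i$ be convex with $L$-Lipschitz gradients, and let $x^\star$ solve \eqref{eqpro}. Assume \eqref{eqstep}, define $\Psi^0$ by \eqref{eqlya}, and put $\tilde x_i^T\eqdef\frac1{T+1}\sum_{t=0}^Tx_i^t$. Then, for all $T\geq0$,
\[
\frac1{2L}\sum_{i=1}^n\E\sq{\nabla f(\tilde x_i^T)}
\leq\sum_{i=1}^n\E\big[f(\tilde x_i^T)-f(x^\star)\big]
\leq\left(\frac1{2-\gamma L}+\gamma LK\right)\frac{2\Psi^0}{T+1},
\]
where $K\eqdef\min\left(\frac{36}{p^2(2-\gamma L)},\frac1{p(\bar\eta-\eta)}\right)$, with $1/0=+\infty$.
\end{theorem}

\section{Communication Complexity}

A round costs at most $\lceil sd/n\rceil+cd$, and the expected number of rounds is $p$ times the number of iterations. Tuning $p$ and $s$ in \eqref{eqit} gives the double acceleration.

\begin{theorem}[{\cite[Theorem 3]{con26}}]\label{theo3}
Assume \eqref{eqstep}, with $\gamma L$ and $\eta$ constant, and choose
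\[
s=\max\left(2,\left\lfloor\frac nd\right\rfloor,\lfloor cn\rfloor\right),\qquad
p=\min\left(\Theta\left(\sqrt{\frac n{s\kappa}}\right),1\right).
\]
Then \algno reaches accuracy $\epsilon$ with TotalCom complexity
\[
\cO\left(\left(\frac{d\sqrt\kappa}{\sqrt n}+\sqrt{d\kappa}+d+\sqrt c\,d\sqrt\kappa\right)\log\epsilon^{-1}\right).
\]
\end{theorem}

The proof in Appendix~\ref{appcom} treats the three possible values of $s$ at once.

\section{Conclusion}

The linear convergence of \algno follows from the Pythagorean identity on the selected clients, the probabilities of selecting one or two given clients, and the contraction of a gradient step. The argument depends on the model and the control variates being updated with the same mask. Whether a comparable argument exists for methods with general unbiased compressors is a question we leave open.

\appendix

\section{Proof of Theorem~\ref{theo1}}\label{appmain}

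Let $\E_t$ denote the expectation conditional on the draws made before iteration $t$. Put
\[
v_i^t\eqdef\gamma(h_i^t-h_i^\star),\qquad
w_i^t\eqdef x_i^t-x^\star-\gamma\big(\nabla f_i(x_i^t)-\nabla f_i(x^\star)\big),
\]
so that
\[
\hat\bx^t-\bx^\star=\bw^t+\bv^t,\qquad
\gamma\Psi^t=\sq{\bx^t-\bx^\star}+\frac1\delta\sq{\bv^t}.
\]
We have $\sum_iv_i^t=0$ for all $t$. Indeed, this holds at $t=0$, and $\sum_iq_i^t\odot(\bar x^t-\hat x_i^t)=s\bar x^t-s\bar x^t=0$ at every round.

\paragraph{Step 1: communication.} We claim that
\begin{equation}
\gamma\,\E_t[\Psi^{t+1}]\leq\sq{\bw^t}+\frac{1-\delta}{\delta}\sq{\bv^t}.\label{eqkey}
\end{equation}
Both sides are sums over the $d$ coordinates, so by linearity of expectation it suffices to treat one of them. Let $y,v\in\R^n$ be the corresponding rows of $\hat\bx^t-\bx^\star$ and $\bv^t$. The row of $\bw^t$ is then $y-v$.

If $\theta^t=0$, this coordinate contributes $\sq y+\frac1\delta\sq v$ to $\gamma\Psi^{t+1}$.

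If $\theta^t=1$, let $\Omega$ be the support of the row of the mask. Every model error becomes $m\eqdef\frac1s\sum_{j\in\Omega}y_j$, and $v$ becomes $v-p\eta z$, where
\[
z_i\eqdef\mathbf 1_{\{i\in\Omega\}}(y_i-m)=\frac1s\sum_{j\neq i}\mathbf 1_{\{i,j\in\Omega\}}(y_i-y_j).
\]
By \eqref{eqmask}, and then by $\sum_iv_i=0$,
\begin{equation}
\E_\Omega[z_i]=\frac\alpha n\sum_{j=1}^n(y_i-y_j)
\qquad\text{and}\qquad
\E_\Omega\langle v,z\rangle=\alpha\langle v,y\rangle.\label{eqmean}
\end{equation}
Since $\delta=p^2\eta\alpha$, the contribution of the coordinate to $\gamma\Psi^{t+1}$ is
\begin{align}
nm^2+\frac1\delta\sq{v-p\eta z}
&=nm^2+\frac\eta\alpha\sq z-\frac2{p\alpha}\langle v,z\rangle+\frac1\delta\sq v\notag\\
&\leq\frac ns\sum_{i\in\Omega}y_i^2-\frac2{p\alpha}\langle v,z\rangle+\frac1\delta\sq v,\label{eqpath}
\end{align}
where we used $\eta/\alpha\leq n/s$ and the identity $sm^2+\sq z=\sum_{i\in\Omega}y_i^2$ from \eqref{eqpyth}. By \eqref{eqmask} and \eqref{eqmean}, the mean of \eqref{eqpath} over $\Omega$ is $\sq y-\frac2p\langle v,y\rangle+\frac1\delta\sq v$.

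Weighting the two cases by $1-p$ and $p$, we find that the expected contribution is at most
\[
\sq y-2\langle v,y\rangle+\frac1\delta\sq v=\sq{y-v}+\frac{1-\delta}\delta\sq v.
\]
This proves \eqref{eqkey}.

\paragraph{Step 2: the gradient step.} Let $a=x_i^t-x^\star$ and $b=\nabla f_i(x_i^t)-\nabla f_i(x^\star)$. Completing the square in \eqref{eqcoco} gives $\|b-\frac{L+\mu}2a\|\leq\frac{L-\mu}2\|a\|$. By the triangle inequality,
\[
\|w_i^t\|=\|a-\gamma b\|
\leq\left(\Big|1-\gamma\frac{L+\mu}2\Big|+\gamma\frac{L-\mu}2\right)\|a\|
=\max(1-\gamma\mu,\gamma L-1)\,\|a\|.
\]
Hence $\sq{\bw^t}\leq\rho\sq{\bx^t-\bx^\star}$.

\paragraph{Conclusion.} Since also $1-\delta\leq\rho$, inequality \eqref{eqkey} yields $\E_t[\Psi^{t+1}]\leq\rho\Psi^t$, and so $\E[\Psi^t]\leq\rho^t\Psi^0$. We have $\rho<1$ because $0<\gamma\mu\leq\gamma L<2$ and $\delta>0$. Therefore $\E[\sum_t\Psi^t]\leq\Psi^0/(1-\rho)$ is finite, which forces $\Psi^t\to0$ almost surely. On that event, $x_i^t\to x^\star$, $h_i^t\to h_i^\star$, and $\hat x_i^t-x^\star=w_i^t+v_i^t\to0$ for all $i$.\qed

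\section{Proof of Theorem~\ref{theo3}}\label{appcom}

Let $\sigma\eqdef\max(2/n,1/d,c)$. Then $s=\lfloor\sigma n\rfloor$, so $\sigma/2\leq s/n\leq\sigma$, and a round costs at most $sd/n+1+cd\leq3\sigma d$. By \eqref{eqit} and the choice of $p$, the expected number of rounds is $\log\epsilon^{-1}$ times
\[
\cO\left(p\kappa+\frac n{sp}\right)=\cO\left(\sqrt{\frac{n\kappa}s}+\frac ns\right)=\cO\left(\sqrt{\frac\kappa\sigma}+\frac1\sigma\right).
\]
The total cost is $\cO\big((d\sqrt{\sigma\kappa}+d)\log\epsilon^{-1}\big)$, and $\sqrt\sigma\leq\sqrt{2/n}+1/\sqrt d+\sqrt c$ gives the result.\qed

\section{Proof of Theorem~\ref{theo2}}\label{appconv}

We keep the notation of Appendix~\ref{appmain}, whose Step~1 did not use strong convexity. Let $W$ be the orthogonal projection that subtracts the average over the clients. It acts on $\R^n$, and row by row on matrices.

\paragraph{The slack in Step 1.} The only loss in Step~1 is the term $\frac{\bar\eta-\eta}{\alpha}\sq z$ in \eqref{eqpath}. The vector $z$ is supported on $\Omega$ and sums to zero, while $y-z$ is constant on $\Omega$. Thus $\sq z=\langle z,y\rangle$, and \eqref{eqmean} gives $\E_\Omega\sq z=\alpha\sq{Wy}$. (Up to scaling, this is the second moment computed in \cite[Appendix A.1]{con26}.) The exact form of \eqref{eqkey} is therefore
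\begin{equation}
\gamma\,\E_t[\Psi^{t+1}]=\sq{\bw^t}+\frac{1-\delta}\delta\sq{\bv^t}-p(\bar\eta-\eta)\sq{W\hat\bx^t}.\label{eqexact}
\end{equation}

\paragraph{Telescoping.} This step follows \cite{con26}. Let
\[
D_i(x)\eqdef f_i(x)-f_i(x^\star)-\langle h_i^\star,x-x^\star\rangle\geq0,\qquad
\Delta^t\eqdef\sum_{i=1}^nD_i(x_i^t).
\]
With $a,b$ as in Step~2, we have $\sq b\leq L\langle a,b\rangle$ by \eqref{eqcoco}, and $\langle a,b\rangle\geq D_i(x_i^t)$ by convexity. Hence $\sq{\bw^t}\leq\sq{\bx^t-\bx^\star}-\gamma(2-\gamma L)\Delta^t$. Inserting this in \eqref{eqexact} and summing over $t$, we obtain
\begin{equation}
\sum_{t\geq0}\E\Big[\gamma(2-\gamma L)\Delta^t+\sq{\bv^t}+p(\bar\eta-\eta)\sq{W\hat\bx^t}\Big]\leq\gamma\Psi^0.\label{eqtel}
\end{equation}
Below we also use the descent lemma \cite[Lemma 1.2.3]{nes04}: a function $\phi$ with $L$-Lipschitz gradient satisfies $\phi(x')\leq\phi(x)+\langle\nabla\phi(x),x'-x\rangle+\frac L2\sq{x'-x}$. If $\phi\geq0$, minimizing over $x'$ gives $\sq{\nabla\phi}\leq2L\phi$.

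\paragraph{Disagreement between the clients.} Let $e_t\eqdef\E\sq{W\bx^t}$. We show that
\begin{equation}
\sum_{t\geq0}e_t\leq K\gamma\Psi^0.\label{eqcons}
\end{equation}
First, $e_0\leq\sq{\bx^0-\bx^\star}\leq\gamma\Psi^0$. A communication round makes all the models equal, so $e_{t+1}=(1-p)\E\sq{W\hat\bx^t}$. If $\eta<\bar\eta$, then \eqref{eqtel} and $\bar\eta-\eta\leq1$ give
\[
\sum_{t\geq0}e_t\leq\left(1+\frac{1-p}{p(\bar\eta-\eta)}\right)\gamma\Psi^0\leq\frac{\gamma\Psi^0}{p(\bar\eta-\eta)}.
\]
For the other bound in $K$, let $r_t\eqdef\E\sq{\hat\bx^t-\bx^t}$. From $\hat x_i^t-x_i^t=v_i^t-\gamma\nabla D_i(x_i^t)$ we get $r_t\leq\E[2\sq{\bv^t}+4\gamma^2L\Delta^t]$. By \eqref{eqtel} and $\gamma L<2$, it follows that $\sum_tr_t\leq8\gamma\Psi^0/(2-\gamma L)$. Young's inequality gives
\[
e_{t+1}\leq(1-p)\left(\Big(1+\frac p2\Big)e_t+\Big(1+\frac2p\Big)r_t\right)\leq\Big(1-\frac p2\Big)e_t+\frac2p\,r_t.
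\]
Summing this recursion, we get
\[
\sum_{t\geq0}e_t\leq\frac2p\,e_0+\frac4{p^2}\sum_{t\geq0}r_t\leq\frac{36\,\gamma\Psi^0}{p^2(2-\gamma L)},
\]
which completes the proof of \eqref{eqcons}.

\paragraph{The objective gap.} By the descent lemma and Young's inequality, for all $i,j\in[n]$,
\[
D_j(x_i^t)\leq D_j(x_j^t)+\frac1{2L}\sq{\nabla D_j(x_j^t)}+L\sq{x_i^t-x_j^t}\leq2D_j(x_j^t)+L\sq{x_i^t-x_j^t}.
\]
We sum over $i$ and average over $j$. Since $\frac1n\sum_jD_j=f-f(x^\star)$ and $\sum_{i,j}\sq{x_i^t-x_j^t}=2n\sq{W\bx^t}$, this gives
\[
\sum_{i=1}^n\big(f(x_i^t)-f(x^\star)\big)\leq2\Delta^t+2L\sq{W\bx^t}.
\]
Taking expectations, averaging over $t=0,\ldots,T$, and using \eqref{eqtel}, \eqref{eqcons} and the convexity of $f$, we obtain the second inequality of the theorem. The first is $\sq{\nabla\phi}\leq2L\phi$ for $\phi=f-f(x^\star)$.\qed

\end{document}
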